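\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,bm}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand\bR{\mathbb{R}}
\newcommand\bB{\mathbb{B}}
\newcommand\cF{\mathcal{F}}
\newcommand\cU{\mathcal{U}}
\newcommand\frA{\mathfrak{A}}
\newcommand\frB{\mathfrak{B}}
\newcommand\bbeta{\bm{\beta}}
\newcommand\sfa{\mathsf{a}}
\newcommand\sfb{\mathsf{b}}
\newcommand\eps{\varepsilon}
\DeclareMathOperator{\sign}{sign}

\begin{document}

\title[Dynamic programming in arbitrary domains]
{On the dynamic programming principle for possibly degenerate
stochastic differential games in arbitrary domains}
\author{Claude}
\date{Autonomous unpublished manuscript}

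\begin{abstract}
Krylov proved the dynamic programming principle, with arbitrary and
randomized stopping times, for stochastic differential games played up
to the exit from a domain. He required uniform nondegeneracy, and also
a barrier at the boundary together with a continuous terminal payoff.
We show that either requirement suffices without the other. With a
barrier and a continuous terminal payoff the diffusion may degenerate
arbitrarily. If instead all components of the degeneracy set are
compact, the domain may be any open set and the terminal payoff any
bounded Borel function. In this second case strategies are taken to be
nonanticipating at stopping times, and the proof uses Borel determinacy.
Examples show that neither the condition on the degeneracy set nor the
condition on strategies can be omitted.
\end{abstract}

\maketitle

\section{Introduction}

The dynamic programming principle says that a game can be interrupted,
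and the remaining payoff replaced with the value function, without
changing the value. For stochastic differential games it goes back to
Fleming and Souganidis \cite{FS}, who treated constant times and the
whole space. Other proofs for constant times were given by
\'Swi{\c e}ch \cite{Sw}, who starts from a viscosity solution of the
Isaacs equation, and by Buckdahn and Li \cite{BL}, who use backward
equations. Kovats \cite{Ko} considered games in smooth domains.

Random times appear in the weak principle of Bayraktar and Yao \cite{BY}
and in the work of S\^{\i}rbu \cite{Si14} on elementary feedback
strategies. Both papers deal with a finite horizon and continuous
terminal payoffs.

For games in domains the most general result we know is Theorem 2.1 of
Krylov \cite{Kr14}, which continues \cite{Kr13}; see also \cite{Kr14b}.
It allows stopping times that depend on the controls in any way,
randomized stopping, and a measurable discount rate and running payoff.
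It has two further groups of hypotheses. The first is uniform
nondegeneracy of the diffusion. The second concerns the boundary: there
is a barrier vanishing on it, and the terminal payoff $g$ is continuous.

For one player, in a weak formulation, no hypotheses of this kind are
needed, since measurable selection is available (see \cite{FZ} and the
references there). For two players the known proofs approximate the
game uniformly in the controls, or identify its value by a comparison
theorem. Both devices are lost if the boundary is irregular or $g$ is
discontinuous. Then it is not even clear that the value function is
measurable.

Our Theorem \ref{main} says that each of the two groups is sufficient by
itself. If the hypotheses on the boundary are kept, nondegeneracy can be
dropped. This part contains Theorem 2.1 of \cite{Kr14}, and its proof is
close to known arguments. The main part is the other one, in which
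nothing is assumed about the boundary and $g$ is a bounded Borel
function. There the diffusion may still degenerate, or vanish, on a set
with compact components, and its ellipticity may deteriorate at any rate
near the boundary.

In this second part we use the strategies of \cite{BL}, which are
nonanticipating at stopping times. In \cite{Kr14} this is required only
at constant times. Under the hypotheses of \cite{Kr14} the two classes
give the same value. In general the choice is forced on us: by Theorem
\ref{counter}, the principle as formulated in \cite{Kr14} is false for a
uniformly nondegenerate game in a punctured ball. The same theorem shows
that degeneracy along one line reaching the boundary can destroy the
principle, even for one player.

We borrow several ideas. Deriving the principle from approximate
solutions of the Isaacs equation, with the state frozen over short time
steps, is the method of \cite{Sw} and \cite{Kr13}. We produce the
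approximate solutions by a version of Perron's method modeled on
\cite{Si14} and \cite{Si15}. To reach the boundary we let the players
change their approximate solutions each time the process leaves a member
of an exhausting sequence of domains. These changes are dictated by an
auxiliary game of perfect information, adapted from Martin's proof of
the determinacy of Blackwell games \cite{Ma98}; see also \cite{MS}. The
Krylov--Safonov estimate lets us replace each intermediate boundary with
a finite set, so that no measurability problem arises. The examples
combine Tanaka's equation with the prediction rule of Hardin and Taylor
\cite{HT}.

Section \ref{s2} contains the statements. In Section \ref{s3} we reduce
them to the case of a continuous discount rate and running payoff.
Approximate solutions are constructed in Section \ref{s4} and converted
into strategies in Section \ref{s5}. Section \ref{s6} treats the
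auxiliary game. Theorems \ref{main} and \ref{isaacs} are proved in
Section \ref{s7}, and Theorem \ref{counter} in Section \ref{s8}.

\section{Main results}\label{s2}

Let $D\subset\bR^d$ be a nonempty open set, not necessarily bounded, and
let $A$ and $B$ be separable metric spaces. On $A\times B\times D$ we
are given Borel functions: a $d\times d_1$ matrix
$\sigma^{\alpha\beta}(x)$, a vector $b^{\alpha\beta}(x)\in\bR^d$, and
real numbers $c^{\alpha\beta}(x)\ge0$ and $f^{\alpha\beta}(x)$. Let $g$
be a bounded Borel function on $\partial D$. With $a=\sigma\sigma^*/2$
and summation over repeated indices, put
$$
L^{\alpha\beta}u=a^{\alpha\beta}_{ij}D_{ij}u+b^{\alpha\beta}_iD_iu
-c^{\alpha\beta}u,\qquad
H[u]=\sup_{\alpha\in A}\inf_{\beta\in B}
[L^{\alpha\beta}u+f^{\alpha\beta}].
$$

We call a function on $A\times B\times D$ \emph{regular} if it has the
following three properties. It is continuous in $\beta$ for each
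$(\alpha,x)$. For each $x$ it is continuous in $\alpha$, uniformly in
$\beta$. On each compact subset of $D$ it is bounded and uniformly
continuous in $x$, uniformly in $(\alpha,\beta)$.

\begin{assumption}\label{a1}
The functions $\sigma$ and $b$ are bounded and regular. On each compact
subset of $D$ they are Lipschitz in $x$, uniformly in $(\alpha,\beta)$.
\end{assumption}

Fix a complete probability space with a filtration $\{\cF_t\}$ of
complete $\sigma$-fields and a $d_1$-dimensional $\{\cF_t\}$-Wiener
process $w_t$. Let $\frA$ and $\frB$ be the sets of progressively
measurable processes with values in $A$ and $B$. For
$\alpha_\cdot\in\frA$, $\beta_\cdot\in\frB$, and $x\in D$ the equation
$$
dx_t=\sigma^{\alpha_t\beta_t}(x_t)\,dw_t+b^{\alpha_t\beta_t}(x_t)\,dt,
\qquad x_0=x,
$$
has a unique solution up to its exit time $\tau$ from $D$. If
$\tau<\infty$, the limit $x_\tau\in\partial D$ exists because $\sigma$
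and $b$ are bounded, and we stop the process there. We abbreviate
$f^{\alpha_t\beta_t}(x_t)$ to $f(x_t)$, and similarly for other
functions, and we put $\phi_t=\int_0^tc(x_s)\,ds$. The controls and the
initial point are shown at the expectation sign when necessary.

\begin{assumption}\label{a2}
There is a bounded nonnegative $\Psi\in C^2_{loc}(D)$ such that
$L^{\alpha\beta}\Psi\le-1$ in $D$ for all $\alpha,\beta$.
\end{assumption}

No boundary values are prescribed for $\Psi$. The assumption holds if
$D$ is bounded and $\inf a_{11}>0$, and also if $\inf c>0$.

\begin{assumption}\label{a3}
For all controls and initial points, $\phi_t<\infty$ for $t<\tau$
(a.s.). For each $\eps>0$ there are bounded regular functions $c_\eps$
and $f_\eps$ such that, for all $\alpha_\cdot,\beta_\cdot,x$,
$$
E_x^{\alpha_\cdot\beta_\cdot}\int_0^\tau
(|c-c_\eps|+|f-f_\eps|)(x_t)e^{-\phi_t}\,dt\le\eps.
$$
\end{assumption}

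This is trivially true if $c$ and $f$ are bounded and regular. Measurable
examples are given in Remark \ref{r1}.

By It\^o's formula, $E\int_0^\tau e^{-\phi_t}\,dt\le\sup\Psi$. Hence
$\phi_\tau=\infty$ on $\{\tau=\infty\}$, and we set to zero every
discounted terminal term evaluated at an infinite time. It also follows
that $E\int_0^\tau|f(x_t)|e^{-\phi_t}\,dt$ is bounded uniformly in the
controls and in $x$.

Two controls \emph{agree before} a stopping time $\theta$ if, with
probability one, they coincide for almost all $t<\theta$. Let $\bB^*$ be
the set of maps $\bbeta:\frA\to\frB$ such that, for every stopping time
$\theta$, controls that agree before $\theta$ have images that agree
before $\theta$. This is the class used in \cite{BL}. Requiring the same
only for constant $\theta$ gives the class $\bB\supset\bB^*$ of
\cite{Kr14}. Put $v=g$ on $\partial D$, and for $x\in D$
\begin{equation}\label{value}
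v(x)=\inf_{\bbeta\in\bB^*}\sup_{\alpha_\cdot\in\frA}
E_x^{\alpha_\cdot\bbeta(\alpha_\cdot)}
\Big[\int_0^\tau f(x_t)e^{-\phi_t}\,dt+g(x_\tau)e^{-\phi_\tau}\Big].
\end{equation}
The function defined in the same way with $\bB$ is denoted by $\hat v$.

Throughout, $\gamma$ is a stopping time with $\gamma\le\tau$, and
$\lambda_t\ge0$ is a progressively measurable process with finite
integrals over finite intervals. Put
$$
\psi_t=\int_0^t\lambda_s\,ds,\qquad \rho_t=e^{-\phi_t-\psi_t},
$$
and for a bounded progressively measurable process $Z$ put
$$
\Xi_\gamma[Z]=Z_\gamma\rho_\gamma
+\int_0^\gamma\{f(x_t)+\lambda_tZ_t\}\rho_t\,dt.
$$
If $Z_t=u(x_t)$ we write $\Xi_\gamma[u]$. Finally, the
\emph{degeneracy set} is
$$
\Sigma=\Big\{x\in D:\ \inf_{\alpha,\beta}\ \min_{|\xi|=1}
a^{\alpha\beta}_{ij}(x)\xi_i\xi_j=0\Big\}.
$$
The infimum is continuous in $x$, so $\Sigma$ is relatively closed
in $D$.

\begin{theorem}\label{main}
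Let Assumptions \ref{a1}--\ref{a3} hold, together with at least one of
the following conditions:

\smallskip
{\rm(B)} $D$ is bounded, $g$ is continuous, and $\Psi(x)\to0$ as
$x\to\partial D$;

{\rm(N)} every connected component of $\Sigma$ is compact.
\smallskip

\noindent Then the following assertions are true.

{\rm(i)} The function $v$ is bounded, and it is continuous in $D$.

{\rm(ii)} Let $x\in D$ and $\eps>0$. There is $\bbeta\in\bB^*$ such that
$$
E_x^{\alpha_\cdot\bbeta(\alpha_\cdot)}\Xi_\gamma[v]\le v(x)+\eps
\quad\text{for all }\alpha_\cdot,\gamma,\lambda.
$$
For every $\bbeta\in\bB^*$ there is $\alpha_\cdot\in\frA$ such that
$$
E_x^{\alpha_\cdot\bbeta(\alpha_\cdot)}\Xi_\gamma[v]\ge v(x)-\eps
\quad\text{for all }\gamma,\lambda.
$$
Consequently, if $\gamma$ and $\lambda$ depend on
$(\alpha_\cdot,\beta_\cdot,x)$ in an arbitrary way, then
\begin{equation}\label{dpp}
v(x)=\inf_{\bbeta\in\bB^*}\sup_{\alpha_\cdot\in\frA}
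E_x^{\alpha_\cdot\bbeta(\alpha_\cdot)}
\Big[v(x_\gamma)\rho_\gamma
+\int_0^\gamma\{f(x_t)+\lambda_tv(x_t)\}\rho_t\,dt\Big].
\end{equation}

{\rm(iii)} Under {\rm(B)} we have $v=\hat v\in C(\bar D)$, and {\rm(ii)}
also holds with $\bB$ in place of $\bB^*$.
\end{theorem}

\begin{remark}\label{r1}
In Theorem 2.1 of \cite{Kr14}, Assumptions \ref{a1}, \ref{a2}, and (B)
are in force and $a$ is uniformly nondegenerate. The functions $c$ and
$f$ are there limits of their mollifications in the norm
$\|\sup_{\alpha,\beta}|\cdot|\,\|_{L_d(D)}$, and the mollifications are
bounded and regular. For bounded $D$, Krylov's estimate
\cite[Section 2.2]{Kr77} gives
$$
E\int_0^\tau(\det a)^{1/d}|h|(x_t)e^{-\phi_t}\,dt\le N\|h\|_{L_d(D)},
$$
with $N$ independent of $h$, $x$, and the controls. So Assumption
\ref{a3} holds, and that theorem is a special case of (iii). The same
estimate shows that in the degenerate case $c$ and $f$ may contain
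measurable terms of the kind just described, multiplied by
$(\det a)^{1/d}$.
\end{remark}

\begin{remark}
Condition (N) holds if $\Sigma$ is empty or compact. In particular,
under Assumption 2.1 of \cite{Kr14} on $\sigma,b,c,f$, formula
\eqref{dpp} is true for every bounded open $D$ and every bounded
Borel $g$.
\end{remark}

Under (N) the boundary values need not be attained continuously.
Nevertheless the Isaacs operator determines $v$.

\begin{theorem}\label{isaacs}
Suppose in Theorem \ref{main} that $c$ and $f$ are bounded and regular.
Then $v$ is a viscosity solution of $H[v]=0$ in $D$. Two such games with
the same $D$, $H$, and $g$, both satisfying {\rm(B)} or both satisfying
{\rm(N)}, have the same $v$, whatever their control sets and probability
spaces.
\end{theorem}

The last result shows that the restrictions in Theorem \ref{main} are
needed.

\begin{theorem}\label{counter}
There are games satisfying Assumptions \ref{a1}--\ref{a3}, with $c=f=0$,
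that have the following properties for $\gamma=1\wedge\tau$ and
$\lambda=0$.

{\rm(i)} Formula \eqref{dpp} fails, $B$ is a single point,
$D\subset\bR^2$ is bounded and smooth, and $\Sigma=D\cap\{x_2=0\}$. One
can arrange either that $g$ is smooth, or that $\Psi$ vanishes on
$\partial D$.

{\rm(ii)} Formula \eqref{dpp} with $\hat v$ and $\bB$ in place of $v$ and
$\bB^*$ fails, $D=\{x\in\bR^4:0<|x|<1\}$, the sets $A$ and $B$ are
compact, $g$ is continuous, $\sigma$ and $b$ are globally Lipschitz, and
$a$ is uniformly nondegenerate.
\end{theorem}

\begin{remark}
In these examples the filtration is larger than the one generated by
$w$, as \cite{Kr14} permits. We do not know whether (ii) can happen for
the filtration generated by $w$.
\end{remark}

\section{Reduction to regular data}\label{s3}

The function $\Psi$ is positive in $D$, since at an interior zero we
would have $L^{\alpha\beta}\Psi\ge0$. Put $\Psi=0$ on $\partial D$.
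It\^o's formula and Fatou's lemma show that, for stopping times
$\theta\le\gamma$, on $\{\theta<\tau\}$,
\begin{equation}\label{lyap}
E\Big[\Psi(x_\gamma)\rho_\gamma+\int_\theta^\gamma
\{1+\lambda_t\Psi(x_t)\}\rho_t\,dt\Bigm|\cF_\theta\Big]
\le\Psi(x_\theta)\rho_\theta.
\end{equation}
We will also use repeatedly the identity
\begin{equation}\label{mass}
e^{-\psi_\gamma}+\int_0^\gamma\lambda_te^{-\psi_t}\,dt=1.
\end{equation}

\begin{lemma}\label{reduce}
It suffices to prove Theorem \ref{main} with Assumption \ref{a3}
replaced by the following: $c$ and $f$ are regular, $f$ is bounded, and,
in case {\rm(B)}, $g=0$.
\end{lemma}

\begin{proof}
Let $c',f',g'$ be other data, and mark the corresponding objects with
primes. Suppose that, for all controls and initial points,
\begin{equation}\label{close}
\sup|g-g'|+E\sup_{t\le\tau}|e^{-\phi_t}-e^{-\phi'_t}|
+E\int_0^\tau|f(x_t)e^{-\phi_t}-f'(x_t)e^{-\phi'_t}|\,dt\le\kappa.
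\end{equation}
Then $|v-v'|$ and $|\hat v-\hat v'|$ are at most $(1+\sup|g|)\kappa$. By
\eqref{mass},
\begin{multline*}
|\Xi_\gamma[v]-\Xi'_\gamma[v']|\le\sup|v-v'|
+\sup|v|\,\sup_{t\le\tau}|e^{-\phi_t}-e^{-\phi'_t}|\\
+\int_0^\tau|f(x_t)e^{-\phi_t}-f'(x_t)e^{-\phi'_t}|\,dt.
\end{multline*}
Hence all assertions of the theorem pass to the limit as $\kappa\to0$.

In case (B) we may therefore assume that $g\in C_0^\infty(\bR^d)$. By
It\^o's formula and dominated convergence,
$$
E\Big[g(x_\gamma)\rho_\gamma+\int_0^\gamma(\lambda_tg-Lg)(x_t)\rho_t\,dt
\Big]=g(x).
$$
Thus replacing $(f,g)$ with $(f+Lg,0)$ subtracts $g$ from $v$ and
$\hat v$, and subtracts $g(x)$ from $E\,\Xi_\gamma[v]$. It also preserves
Assumption \ref{a3}. So we may take $g=0$ in case (B).

In both cases introduce
$$
\underline c=\big(a_{ij}D_{ij}\Psi+b_iD_i\Psi+1\big)_+/\Psi,\qquad
c'=\max(c_\eta,\underline c),\qquad f'=f_\eps,\qquad g'=g.
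$$
The function $\underline c$ is regular and $0\le\underline c\le c$. Hence
$c'$ is regular, $|c-c'|\le|c-c_\eta|$, and Assumption \ref{a2} holds for
$c'$ with the same $\Psi$. For $t<\tau$,
$$
e^{-\phi'_t}-e^{-\phi_t}
=\int_0^t(c-c')(x_s)e^{-\phi_s}e^{-(\phi'_t-\phi'_s)}\,ds.
$$
So the second term in \eqref{close} is at most $\eta$. Fubini's theorem
and \eqref{lyap}, applied to $c'$ with $\theta=s\wedge\tau$ and
$\lambda=0$, give
$$
E\int_0^\tau|e^{-\phi'_t}-e^{-\phi_t}|\,dt\le\eta\sup\Psi.
$$
So the third term is at most $\eps+\eta\sup|f_\eps|\sup\Psi$. Choosing
first $\eps$ and then $\eta$ makes $\kappa$ as small as we like.
\end{proof}

In Sections \ref{s4}--\ref{s7} the data are as in Lemma \ref{reduce}.

\section{Approximation of solutions from above and from below}\label{s4}

\begin{definition}
Let $V\Subset D$ be open. A function $u\in C(\bar V)$ is
\emph{admissible in $V$} if it is a uniform limit on $\bar V$ of
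functions of each of the following two kinds:

(a) $p=\min(q_1,\dots,q_m)$ with $H[q_i]\le0$ on $V\cap\{q_i=p\}$;

(b) $p=\max(q_1,\dots,q_m)$ with $H[q_i]\ge0$ on $V\cap\{q_i=p\}$.

\noindent Here the $q_i$ are of class $C^2$ in a neighborhood of
$\bar V$.
\end{definition}

A \emph{barrier} for a bounded open set $U\subset D$ is a nonnegative
$G\in C(\bar U)\cap C^2_{loc}(U)$ with $G=0$ on $\partial U$ and
$L^{\alpha\beta}G\le-1$ in $U$ for all $\alpha,\beta$. Subsolutions
($H\ge0$) and supersolutions ($H\le0$) are understood in the viscosity
sense.

If $U$ has a barrier, the following comparison principle holds. Let $u$
be a bounded upper semicontinuous function on $\bar U$ that is a
subsolution in $U$, and let $u'$ be a bounded lower semicontinuous
supersolution. If $u\le u'$ on $\partial U$, then $u\le u'$ in $U$.
Indeed, for $\eta>0$ the function $u-\eta G$ satisfies $H\ge\eta$. A
positive maximum of $u-\eta G-u'$ could be attained only on a compact
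subset of $U$. Near that set $\sigma,b$ are Lipschitz and $c,f$ are
uniformly continuous. This is excluded by the comparison theorem for
strict subsolutions \cite[Theorem 3.3, Example 3.6, Section 5.C]{CIL}.

\begin{lemma}\label{perron}
Let $U$ have a barrier $G$, and let $\chi\in C(\partial U)$. Suppose that
$U\Subset D$ or that $\chi=0$. Then $H[u]=0$ has a unique solution
$u\in C(\bar U)$ equal to $\chi$ on $\partial U$. It is admissible in
every open $V\subset U$ such that $V\Subset D$ and $G$ has a $C^2$
extension to a neighborhood of $\bar V$.
\end{lemma}

\begin{proof}
Let $\cU$ be the set of functions $p=\min(q_1,\dots,q_m)$ on $\bar U$
such that each $q_i$ is a smooth function on $\bR^d$ plus a multiple of
$G$, $H[q_i]\le0$ on $U\cap\{q_i=p\}$, and $p\ge\chi$ on $\partial U$.
This set is closed under taking minima. Its members are supersolutions,
because a function touching $p$ from below touches one of the $q_i$ from
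below at the same point.

If $U\Subset D$ and $\chi'$ is smooth, then
$H[\chi'+NG]\le0\le H[\chi'-NG]$ for large $N$. For $\chi'=0$ this is
true for any $U$, as $f$ is bounded. It follows that $\cU$ is nonempty
and, by comparison, uniformly bounded below. It also follows that the
upper semicontinuous function $u^+=\inf\cU$ equals $\chi$ on
$\partial U$.

We claim that $u^+$ is a subsolution. If not, there are $x_0\in U$ and a
polynomial $q$ with
$$
q(x_0)=u^+(x_0),\qquad q>u^+\ \text{on }\bar U\setminus\{x_0\},\qquad
H[q](x_0)<0.
$$
To get $q$, add $\eta|x-x_0|^2+N|x-x_0|^4$ to the second-order Taylor
polynomial of a test function. Choose an open ball $O\Subset U$ centered
at $x_0$ and $\kappa>0$ such that $H[q-\kappa]<0$ in $O$ and
$q-\kappa>u^+$ on $\bar U\setminus O$. The latter set is compact and
$\cU$ is closed under minima, so some $p\in\cU$ satisfies $p<q-\kappa$
on it. Then $\min(p,q-\kappa)$ belongs to $\cU$ and is smaller than
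$u^+$ at $x_0$, a contradiction.

Symmetrically, the supremum $u^-$ of the corresponding set of maxima is a
lower semicontinuous supersolution equal to $\chi$ on $\partial U$.
Comparing $u^+$ with $u^-$ gives $u^+\le u^-$. Comparing the members of
the two sets gives $u^-\le u^+$. So $u=u^+=u^-$ is a continuous solution,
and it is unique by comparison. By Dini's theorem it is a uniform limit
of members of either set.
\end{proof}

\begin{lemma}\label{exhaust}
Under {\rm(N)}, every compact $K\subset D$ lies in an open set
$U\Subset D$ with smooth boundary such that
$\partial U\cap\Sigma=\emptyset$. Every such $U$ has a barrier that
extends as a $C^2$ function to a neighborhood of $\bar U$.
\end{lemma}

\begin{proof}
In a locally compact Hausdorff space every compact component is contained
in a compact open set (the \v Sura-Bura theorem). So $K\cap\Sigma$ is
contained in a compact set $C\subset\Sigma$ that is open in $\Sigma$. The
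compact set $K\cup C$ lies in the open set
$D'=D\setminus(\Sigma\setminus C)$. Any smooth $U$ with
$K\cup C\subset U\Subset D'$ has the required properties.

Let $r(x)$ be the signed distance to $\partial U$, positive in $U$. Take
$r_0>0$ so small that $r$ is smooth and $a$ is uniformly nondegenerate on
$\{|r|\le2r_0\}\subset D$. Put $\ell=N(1-e^{-kr})$. If first $k$ and then
$N$ are large, we have $L^{\alpha\beta}\ell\le-1$ for $0\le r\le2r_0$,
and $\ell\ge2\Psi$ for $r_0\le r\le2r_0$.

Take a smooth probability density $\zeta$ supported in $[1/2,2]$, and put
$$
m(s,t)=\int\min(s,\mu t)\zeta(\mu)\,d\mu.
$$
For $s>0$ this function is smooth, concave, and homogeneous of degree
one. Moreover $m_s,m_t\ge0$, $m_s+m_t\ge1/2$, and $m(s,t)=s$ for
$t\ge2s$. Hence, for $0<r<2r_0$,
$$
L^{\alpha\beta}m(\Psi,\ell)\le
m_sL^{\alpha\beta}\Psi+m_tL^{\alpha\beta}\ell\le-1/2.
$$
We take $G=2m(\Psi,\ell)$ for $|r|<2r_0$ and $G=2\Psi$ in the rest
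of $U$.
\end{proof}

\section{Construction of strategies}\label{s5}

For stopping times $\theta\le\theta'\le\tau$ put
$$
I(u;\theta,\theta')=u(x_{\theta'})\rho_{\theta'}-u(x_\theta)\rho_\theta
+\int_\theta^{\theta'}\{f(x_t)+\lambda_tu(x_t)\}\rho_t\,dt
$$
on $\{\theta<\theta'\}$, and $I(u;\theta,\theta')=0$ elsewhere.

\begin{lemma}\label{stage}
Let $u$ be admissible in $V$, and let $\eta>0$. There are $\delta>0$ and
Borel maps $\sfa:V\to A$ and $\sfb:A\times V\to B$ with the following
property. Take any controls, $x$, $\lambda$, and $\theta\le\theta'$ such
that $x_t\in V$ for $\theta\le t<\theta'$. For such $t$ let $\bar x_t$ be
the position at the last of the times
$\theta,\theta+\delta,\theta+2\delta,\dots$ not exceeding $t$. Put
$J=E[I(u;\theta,\theta')\mid\cF_\theta]$.

{\rm(a)} If $\beta_t=\sfb(\alpha_t,\bar x_t)$ on $[\theta,\theta')$, then
$EJ_+\le\eta$.

{\rm(b)} If $\alpha_t=\sfa(\bar x_t)$ on $[\theta,\theta')$, then
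$EJ_-\le\eta$.
\end{lemma}

\begin{proof}
(a) It suffices to prove that $EI(u;\theta,\theta')\le\eta$, since
$\theta'$ can be replaced with $\theta$ on the event $\{J\le0\}$.

Fix $\kappa>0$, and take $p=\min q_i$ from the definition of
admissibility with $|p-u|\le\kappa$. By \eqref{mass},
$|I(u;\theta,\theta')-I(p;\theta,\theta')|\le2\kappa$. For $y\in V$ let
$q^y$ be the first $q_i$ with $q_i(y)=p(y)$. Let $\sfb(\alpha,y)$ be the
first element $\beta$ of a fixed dense sequence in $B$ for which
$$
L^{\alpha\beta}q^y(y)+f^{\alpha\beta}(y)<\kappa.
$$
It exists because $H[q^y](y)\le0$, and it is a Borel function. There are
finitely many $q_i$ and the data are regular. So there is $N_\kappa$ such
that, for all $\alpha$, $y\in V$, $z\in\bar V$, and
$\beta=\sfb(\alpha,y)$,
$$
L^{\alpha\beta}q^y(z)+f^{\alpha\beta}(z)\le2\kappa+N_\kappa|z-y|^2.
$$

Let $\delta\le1$ and $t_k=(\theta+k\delta)\wedge\theta'$. On
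$\{t_k<\theta'\}$ put $y=x_{t_k}$. Since $p\le q^y$, $p(y)=q^y(y)$, and
$\lambda\ge0$, we have $I(p;t_k,t_{k+1})\le I(q^y;t_k,t_{k+1})$. Apply
It\^o's formula to $q^y(x_t)\rho_t$. The conditional second moment of the
displacement during one step is at most $N\delta$, so
$$
EI(p;t_k,t_{k+1})\le(2\kappa+N'_\kappa\delta)\,
E\,\delta\,1_{t_k<\theta'}e^{-\phi_{t_k}}.
$$
Since $\phi$ is nondecreasing,
$$
\sum_k\delta\,1_{t_k<\theta'}e^{-\phi_{t_k}}
\le1+\int_0^\tau e^{-\phi_t}\,dt.
$$
Summing over $k$ and using dominated convergence, we obtain
$$
EI(u;\theta,\theta')\le2\kappa+(2\kappa+N'_\kappa\delta)(1+\sup\Psi).
$$
This is at most $\eta$ if first $\kappa$ and then $\delta$ are small.

(b) Use $p=\max q_i$. Let $\sfa(y)$ be the first element $\alpha$ of a
dense sequence in $A$ for which
$\inf_\beta[L^{\alpha\beta}q^y+f^{\alpha\beta}](y)>-\kappa$. It exists
because this infimum is continuous in $\alpha$. The rest of the argument
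is the same, with the inequalities reversed.
\end{proof}

Next we check that feedback rules of this type can be realized. Let
$0=s_0\le s_1\le\dots$ be stopping times on the space of continuous paths
with its natural filtration. Let $\sfa_k$ be an $A$-valued Borel function
of a path, and $\sfb_k$ a $B$-valued Borel function of a point of $A$ and
a path. Fix the initial point.

\begin{lemma}\label{realize}
{\rm(a)} There is $\bbeta\in\bB^*$ such that, for every $\alpha_\cdot$,
the trajectory of $(\alpha_\cdot,\bbeta(\alpha_\cdot))$ satisfies
$\bbeta_t(\alpha_\cdot)=\sfb_k(\alpha_t,x_{\cdot\wedge s_k})$ on
$[s_k,s_{k+1})$ for all $k$.

{\rm(b)} For every $\bbeta\in\bB^*$ there is $\alpha_\cdot$ such that the
trajectory of $(\alpha_\cdot,\bbeta(\alpha_\cdot))$ satisfies
$\alpha_t=\sfa_k(x_{\cdot\wedge s_k})$ on $[s_k,s_{k+1})$ for all $k$. If
the $s_k$ are constants, this is true for every $\bbeta\in\bB$.
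\end{lemma}

\begin{proof}
By uniqueness, two pairs of controls that agree before a stopping time
$\theta$ have the same trajectory on $[0,\theta]$.

(a) Fix $\alpha_\cdot$, and let $\beta^0$ follow the rule $\sfb_0$ for
all $t$. Suppose $\beta^{k-1}$ is defined, with trajectory $x^{k-1}$. Put
$\theta_k=s_k(x^{k-1})$. Let $\beta^k=\beta^{k-1}$ before $\theta_k$, and
$\beta^k_t=\sfb_k(\alpha_t,x^{k-1}_{\cdot\wedge\theta_k})$ for
$t\ge\theta_k$. Then $x^k=x^{k-1}$ on $[0,\theta_k]$, so
$\theta_k=s_k(x^k)\le\theta_{k+1}$. Let $\bbeta(\alpha_\cdot)$ equal
$\beta^{k-1}$ before $\theta_k$ for every $k$, and a fixed point of $B$
from the time $\lim\theta_k$ on. This control obeys the required rules.

Now let $\alpha_\cdot$ and $\tilde\alpha_\cdot$ agree before $\theta$. If
$\beta^{k-1}$ and $\tilde\beta^{k-1}$ agree before $\theta$, their
trajectories coincide on $[0,\theta]$. Hence
$\theta_k\wedge\theta=\tilde\theta_k\wedge\theta$, and $\beta^k$ and
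$\tilde\beta^k$ agree before $\theta$. By induction, $\bbeta\in\bB^*$.

(b) Define $\alpha^k$, $\theta_k$, and $\alpha_\cdot$ by the same
recursion, with $x^k$ the trajectory of $(\alpha^k,\bbeta(\alpha^k))$.
The controls $\alpha^{k-1}$, $\alpha^k$, and $\alpha_\cdot$ agree before
$\theta_k$. Hence so do their images under $\bbeta$, and the three
trajectories coincide on $[0,\theta_k]$. This gives the assertion. If the
$s_k$ are constants, only the defining property of $\bbeta\in\bB$ is
used.
\end{proof}

We now put infinitely many stages together. Let
$D_1\Subset D_2\Subset\dots$ be nonempty open sets with union $D$. Put
$\Gamma_n=\partial D_n$, let $\tau_n$ be the exit time from $D_n$, and
put $\tau_0=0$.

\begin{definition}
An \emph{upper plan} with errors $e_1,e_2,\dots\ge0$ assigns to each
$n\ge1$ and
$(y_1,\dots,y_{n-1})\in\Gamma_1\times\dots\times\Gamma_{n-1}$ a function
$u_n$ admissible in $D_n$. For each $n$ the assignment is Borel and takes
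finitely many values, and all the functions have a common bound. Along
every sequence $y_n\in\Gamma_n$ we require that
\begin{equation}\label{plan1}
u_{n+1}(y_n)\le u_n(y_n)+e_n,
\end{equation}
\begin{equation}\label{plan2}
\limsup_{n\to\infty}u_n(y_n)\ge g(y)\quad\text{if }y_n\to y\in\partial D.
\end{equation}
For a \emph{lower plan} the conditions are
$u_{n+1}(y_n)\ge u_n(y_n)-e_n$ and $\liminf u_n(y_n)\le g(y)$. In both
cases we assume that the \emph{total error} $e=\sum e_n$ is finite.
\end{definition}

Given a plan and a trajectory starting at $x\in D_1$, we take
$y_n=x_{\tau_n}$ as long as $\tau_n<\infty$, and put
$$
Z_0=u_1(x),\qquad Z_t=u_n(x_t)\ \text{ for }\tau_{n-1}<t\le\tau_n,\qquad
Z_\tau=g(x_\tau).
$$

\begin{lemma}\label{verify}
Let $x\in D_1$ and $\eta>0$. For an upper plan there is $\bbeta\in\bB^*$
such that
$$
E_x^{\alpha_\cdot\bbeta(\alpha_\cdot)}\Xi_\gamma[Z]\le u_1(x)+e+\eta
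\quad\text{for all }\alpha_\cdot,\gamma,\lambda.
$$
For a lower plan and any $\bbeta\in\bB^*$ there is $\alpha_\cdot$ such
that
$$
E_x^{\alpha_\cdot\bbeta(\alpha_\cdot)}\Xi_\gamma[Z]\ge u_1(x)-e-\eta
\quad\text{for all }\gamma,\lambda.
$$
Moreover, $v\le u_n+e$ in $D_n$ for every value of $u_n$ in an upper
plan, and $v\ge u_n-e$ in $D_n$ for every value of $u_n$ in a lower plan.
\end{lemma}

\begin{proof}
Let $m_n$ be the number of values of $u_n$. Apply Lemma \ref{stage} to
each of them with accuracy $\eta2^{-n}/m_n$. When
$\tau_{n-1}\le s_k<\tau_n$, put $s_{k+1}=(s_k+\delta)\wedge\tau_n$ and
use the rules $\sfa(x_{s_k})$ and $\sfb(\cdot,x_{s_k})$. Here
$\delta,\sfa,\sfb$ are the ones attached to the current $u_n$. Each
finite $\tau_n$ is reached in finitely many steps, so $s_k\uparrow\tau$.

For an upper plan take $\bbeta$ from Lemma \ref{realize} (a). Fix
$\alpha_\cdot,\gamma,\lambda$, and put $\gamma_n=\gamma\wedge\tau_n$ and
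$Q_n=\Xi_{\gamma_n}[Z]$. Then $Q_0=u_1(x)$, and by \eqref{plan1}, with
$e_0=0$,
$$
Q_n-Q_{n-1}\le I(u_n;\gamma_{n-1},\gamma_n)+e_{n-1}.
$$
The event $\{\gamma>\tau_{n-1}\}$ splits into $m_n$ events from
$\cF_{\gamma_{n-1}}$ according to the value of $u_n$. Using Lemma
\ref{stage} (a) on each of them, we get
$$
ER_n\le e_{n-1}+\eta2^{-n},\qquad
R_n:=\big(E[Q_n-Q_{n-1}\mid\cF_{\gamma_{n-1}}]\big)_+.
$$
Also $|Q_n|\le\sup|Z|+\sup|f|\int_0^\tau e^{-\phi_t}\,dt$. So
$Q_n-R_1-\dots-R_n$ is a supermartingale dominated by an integrable
variable. Therefore $Q_n$ converges a.s.\ and in mean to some $Q$, and
$EQ\le u_1(x)+e+\eta$.

We claim that $\Xi_\gamma[Z]\le Q$ (a.s.). If $\gamma<\tau$, then
$\gamma_n=\gamma$ for large $n$ and equality holds. If $\gamma=\tau$, the
integral terms converge, and hence so does $Z_{\tau_n}\rho_{\tau_n}$. If
in addition $\rho_\tau=0$, which includes the case $\tau=\infty$, its
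limit is zero and equality holds again. In the remaining case
$x_{\tau_n}\to x_\tau$ and the sequence $Z_{\tau_n}=u_n(x_{\tau_n})$
converges. By \eqref{plan2} its limit is at least $g(x_\tau)$. This
proves the claim and the first assertion.

The second assertion follows in the same way from parts (b) of Lemmas
\ref{stage} and \ref{realize}, with a submartingale.

Taking $\gamma=\tau$ and $\lambda=0$ gives the last assertion for $n=1$.
If $y_1,\dots,y_{n-1}$ are fixed, then $u_n,u_{n+1},\dots$ form a plan
for $D_n,D_{n+1},\dots$ with total error at most $e$. This gives the last
assertion for every $n$.
\end{proof}

\section{An auxiliary game}\label{s6}

We use Martin's theorem in the following form (\cite{Ma75},
\cite[Theorem 20.5]{Ke}). Two players alternately choose elements of
arbitrary nonempty sets, with perfect information. If the set of plays
won by the first player is Borel for the product of the discrete
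topologies, then one of the players has a winning strategy.

The next lemma is the argument of \cite{Ma98}, with abstract monotone
maps in place of the values of one-step games.

Let $\Lambda_0=\{z_0\},\Lambda_1,\Lambda_2,\dots$ be nonempty finite
sets. Let $T_n:\bR^{\Lambda_{n+1}}\to\bR^{\Lambda_n}$ be monotone maps
such that $T_n(h+\kappa)\le T_nh+\kappa$ for constants $\kappa\ge0$. Let
$\Phi$ be a bounded Borel function on $\prod_{n\ge1}\Lambda_n$. Suppose
there are functions $W_n\ge\sup|\Phi|$ on $\Lambda_n$ such that
\begin{equation}\label{bounds}
T_nW_{n+1}\le W_n,\qquad T_n(-W_{n+1})\ge-W_n\qquad(n\ge0).
\end{equation}
We write $z^n=(z_1,\dots,z_n)$.

\begin{lemma}\label{martin}
For any $\eps_0,\eps_1,\dots>0$ there are functions $X_n(z^n)$ and
$Y_n(z^n)$, $n\ge1$, bounded in absolute value by $W_n(z_n)$, such that
along every sequence $z_n\in\Lambda_n$
\begin{equation}\label{m1}
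\begin{aligned}
T_n[X_{n+1}(z^n,\cdot)](z_n)&\ge X_n(z^n),\\
T_n[Y_{n+1}(z^n,\cdot)](z_n)&\le Y_n(z^n)+\eps_n,
\end{aligned}
\end{equation}
\begin{equation}\label{m2}
\limsup X_n(z^n)\le\Phi(z_1,z_2,\dots)\le\limsup Y_n(z^n).
\end{equation}
In addition, $T_0Y_1\le T_0X_1+2\eps_0$.
\end{lemma}

\begin{proof}
Given $r_0\in\bR$, consider the following game. In round $n\ge1$ Player I
chooses a function $h_n$ on $\Lambda_n$ with $|h_n|\le W_n$. Then Player
II chooses $z_n\in\Lambda_n$, and we put $r_n=h_n(z_n)$. Call $h_n$
\emph{legal} if $T_{n-1}h_n(z_{n-1})\ge r_{n-1}$. Player I wins if all
his moves are legal and $\limsup r_n\le\Phi(z_1,z_2,\dots)$. This is a
Borel condition, so the game is determined.

If the moves so far are legal and $r_n=-W_n(z_n)$, then by \eqref{bounds}
Player I wins by playing $-W_k$ in all later rounds $k$. In particular he
wins for $r_0=-W_0$. For $r_0>W_0$ he has no legal first move. Hence
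there is $r$ such that Player I has a winning strategy for $r_0=r$, and
Player II has one for $r_0=r+\eps_0$.

Let $X_n(z^{n-1},\cdot)$ be the move $h_n$ that the first strategy
prescribes against $z^{n-1}$. Then the assertions about $X_n$ hold, and
$T_0X_1\ge r$.

Now fix the second strategy. We recursively declare some finite sequences
$z^n$ to be \emph{live}. To each live $z^n$ we attach a position after
$n$ rounds in which Player I has moved legally and Player II, following
her strategy, has played $z^n$. We let $Y_n(z^n)$ be the number $r_n$ of
that position. The empty sequence is live, with $Y_0=r+\eps_0$. If $z^n$
is not live, then none of its extensions is live, and we put
$Y_n(z^n)=W_n(z_n)$. For such $z^n$, \eqref{m1} follows from
\eqref{bounds}.

Let $z^n$ be live. For $z\in\Lambda_{n+1}$ let $M(z)$ be the set of legal
moves in the attached position that Player II answers with $z$. Put
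$$
y(z)=\inf_{h\in M(z)}h(z)\ \text{ if }M(z)\ne\emptyset,\qquad
y(z)=W_{n+1}(z)\ \text{ otherwise}.
$$
We claim that $T_ny(z_n)\le Y_n(z^n)$. If not, then for small $\kappa>0$
the move $h=\max(y-\kappa,-W_{n+1})$ is legal, because
$T_nh\ge T_ny-\kappa$. Let $z$ be the answer to $h$. Then $y(z)\le h(z)$,
which forces $h(z)=-W_{n+1}(z)$. From this position Player I can win, a
contradiction.

Declare $(z^n,z)$ live if $M(z)\ne\emptyset$. In that case extend the
position by some $h\in M(z)$ with $h(z)\le y(z)+\eps_n$, followed by $z$.
Then $Y_{n+1}(z^n,\cdot)\le y+\eps_n$, and the claim gives \eqref{m1}.
For $n=0$ it gives $T_0Y_1\le r+2\eps_0$.

If all initial segments of an infinite sequence are live, the attached
positions form a play with legal moves that is won by Player II. So
$\limsup Y_n>\Phi$. Otherwise $Y_n=W_n\ge\Phi$ for all large $n$. This
proves \eqref{m2}.
\end{proof}

\section{Proof of Theorems \ref{main} and \ref{isaacs}}\label{s7}

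\begin{proof}[Proof of Theorem \ref{main} under {\rm(B)}]
Recall that $g=0$. Let $u$ be given by Lemma \ref{perron} for $U=D$,
$G=\Psi$, and $\chi=0$. By comparison, $|u|\le N\Psi$ with $N=\sup|f|$.

Fix $x\in D$ and $\eta>0$. Take an open $V\Subset D$ containing $x$ such
that $\Psi\le\eta$ outside $V$, and let $\theta$ be the exit time from
$V$. By \eqref{lyap}, for all controls, $\gamma$, and $\lambda$,
$$
E\,|\Xi_\gamma[u]-\Xi_{\gamma\wedge\theta}[u]|\le2N\eta.
$$
Moreover $\Xi_{\gamma\wedge\theta}[u]=u(x)+I(u;0,\gamma\wedge\theta)$,
and $u$ is admissible in $V$. Take $\delta,\sfa,\sfb$ from Lemma
\ref{stage}, extend $\sfa$ and $\sfb$ by constants outside $V$, and apply
Lemma \ref{realize} with $s_k=k\delta$.

We obtain $\bbeta\in\bB^*$ for which
$E\,\Xi_\gamma[u]\le u(x)+(2N+1)\eta$ for all
$\alpha_\cdot,\gamma,\lambda$. For each $\bbeta\in\bB$ we also obtain
$\alpha_\cdot$ for which $E\,\Xi_\gamma[u]\ge u(x)-(2N+1)\eta$ for all
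$\gamma,\lambda$. The choice $\gamma=\tau$, $\lambda=0$ shows that
$u\le\hat v\le v\le u$. All three assertions follow.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main} under {\rm(N)}]
Boundedness of $v$ was explained in Section \ref{s2}. Fix $x\in D$ and
$\eps\in(0,1)$, and put $\eps_n=\eps2^{-n}$ for $n\ge0$.

\emph{Step 1: discretization.} By Lemma \ref{exhaust} we can choose the
$D_n$ smooth, with $x\in D_1$ and $\Gamma_n\cap\Sigma=\emptyset$. For
$\chi\in C(\Gamma_n)$ let $S_n\chi$ be the solution in $D_n$ from Lemma
\ref{perron}. By Lemma \ref{exhaust} it exists and is admissible in
$D_n$. By comparison, $S_n$ is monotone and
$S_n(\chi+\kappa)\le S_n\chi+\kappa$ for constants $\kappa\ge0$.

Put $W=\Psi\sup|f|+\sup|g|$, where $\sup|g|=0$ if $\partial D$ is empty.
Since $H[W]\le0\le H[-W]$, comparison gives, for $\kappa\ge0$,
\begin{equation}\label{W}
|\chi|\le W+\kappa\ \text{ on }\Gamma_n\quad\Longrightarrow\quad
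|S_n\chi|\le W+\kappa\ \text{ on }\bar D_n.
\end{equation}

The compact set $\Gamma_n$ has a neighborhood in $D_{n+1}$ in which $a$
is uniformly nondegenerate and all the data are bounded. There the
Krylov--Safonov estimate for viscosity solutions \cite{Tr} bounds an
interior H\"older norm of a solution in terms of its supremum. Thus the
functions $S_{n+1}\chi$ with $|\chi|\le W+1$ are equicontinuous on
$\Gamma_n$. Choose $\delta_n\in(0,1/n)$ such that, for all these $\chi$
and all $y,z\in\Gamma_n$ with $|y-z|<\delta_n$,
\begin{equation}\label{equi}
|S_{n+1}\chi(y)-S_{n+1}\chi(z)|\le\eps_n,\qquad|W(y)-W(z)|\le\eps_n.
\end{equation}

Take a finite set $\Lambda_n\subset\Gamma_n$ and a continuous partition
of unity $\{\zeta_z:z\in\Lambda_n\}$ on $\Gamma_n$ such that
$\zeta_z(y)=0$ for $|y-z|\ge\delta_n$. For a function $h$ on $\Lambda_n$
put $P_nh=\sum_zh(z)\zeta_z$. Define
$$
\Lambda_0=\{x\},\qquad T_nh=(S_{n+1}P_{n+1}h)|_{\Lambda_n},\qquad
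W_n=W|_{\Lambda_n}+\eps_n.
$$
If $|h|\le W_{n+1}$, then $|P_{n+1}h|\le W+2\eps_{n+1}=W+\eps_n$. Hence
\eqref{bounds} follows from \eqref{W}, and \eqref{equi} applies to
$\chi=P_{n+1}h$.

If a sequence $z_n\in\Lambda_n$ converges, its limit lies on
$\partial D$. Put $\Phi=g(\lim z_n)$ in that case and $\Phi=0$ otherwise.
This is a Borel function. Take $X_n$ and $Y_n$ from Lemma \ref{martin}.

\emph{Step 2: two plans.} To a sequence $y_n\in\Gamma_n$ we assign labels
$z_n\in\Lambda_n$ and functions $u_n^+$ as follows. When $z^{n-1}$ is
known, put
$$
u_n^+=S_nP_nY_n(z^{n-1},\cdot).
$$
Let $z_n$ minimize $Y_n(z^{n-1},z)$ among the $z$ with $\zeta_z(y_n)>0$,
with ties broken by a fixed order. The labels are Borel functions, and
$$
|z_n-y_n|<\delta_n,\qquad Y_n(z^n)\le u_n^+(y_n).
$$
By \eqref{equi} and \eqref{m1},
$$
u^+_{n+1}(y_n)\le u^+_{n+1}(z_n)+\eps_n\le Y_n(z^n)+2\eps_n
\le u_n^+(y_n)+2\eps_n.
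$$
If $y_n\to y$, then $z_n\to y$, and \eqref{m2} gives
$\limsup u_n^+(y_n)\ge g(y)$. Each $u_n^+$ takes finitely many values,
and $|u_n^+|\le W+1$. So we have an upper plan with total error $2\eps$.

Using $X_n$ and maximizing labels, we get in the same way a lower plan
$u_n^-$ with total error at most $2\eps$. The last assertion of Lemma
\ref{martin} reads
\begin{equation}\label{gap}
u_1^+(x)\le u_1^-(x)+2\eps.
\end{equation}

\emph{Step 3: conclusion.} By Lemma \ref{verify},
\begin{equation}\label{sandwich}
u_n^--2\eps\le v\le u_n^++2\eps\quad\text{in }D_n
\end{equation}
for all values of $u_n^\pm$. The functions $u_1^\pm$ are continuous, so by
\eqref{gap} the oscillation of $v$ at $x$ is at most $6\eps$. As $x$ and
$\eps$ are arbitrary, this proves (i). By continuity, \eqref{sandwich}
now holds on $\bar D_n$.

For the process $Z$ of the upper plan we therefore have
$v(x_t)\le Z_t+2\eps$ for all finite $t\le\tau$. By \eqref{mass},
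$\Xi_\gamma[v]\le\Xi_\gamma[Z]+2\eps$. Take $\bbeta$ from Lemma
\ref{verify} with $\eta=\eps$. By \eqref{gap} and \eqref{sandwich},
$$
E_x^{\alpha_\cdot\bbeta(\alpha_\cdot)}\Xi_\gamma[v]\le u_1^+(x)+5\eps
\le v(x)+9\eps
$$
for all $\alpha_\cdot,\gamma,\lambda$. In the same way, for each
$\bbeta\in\bB^*$ the lower plan gives $\alpha_\cdot$ for which this
expectation is at least $v(x)-9\eps$ for all $\gamma,\lambda$. This
proves (ii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{isaacs}]
Under (B), suppose first that $g$ is smooth. Then $f+Lg$ is bounded and
regular, and the proof above identifies $v$ with the solution in
$C(\bar D)$ of $H[v]=0$, $v=g$ on $\partial D$. Uniform approximation
extends this to continuous $g$. The solution is unique by comparison,
which gives both assertions.

Under (N), keep the $D_n$ fixed and vary $x\in D_1$ and $\eps$. By
\eqref{gap} and \eqref{sandwich}, in $D_1$ the continuous function $v$ is
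the infimum of the supersolutions $u_1^++2\eps$ and the supremum of the
subsolutions $u_1^--2\eps$. So it is a solution in $D_1$
\cite[Lemma 4.2]{CIL}, and $D_1$ can be chosen to contain any given
point. The definition of a plan involves only $D$, $H$, and $g$. By Lemma
\ref{verify}, \eqref{sandwich} therefore holds for the second game with
the same $u_1^\pm$. Hence the two values at $x$ differ by at most
$6\eps$.
\end{proof}

\section{Proof of Theorem \ref{counter}}\label{s8}

In this section $d_1=d$, and coordinates of processes are written as
superscripts. Let $\bar w$ be a $d$-dimensional Wiener process and let
$\{\cF_t\}$ be its completed filtration. Put $\xi_t=1/2+\bar w^1_t$ and
$\sign0=1$, and define
$$
w^1_t=\bar w^1_{t\wedge1}+\int_1^{t\vee1}\sign\xi_s\,d\bar w^1_s,\qquad
w^i=\bar w^i\quad(i\ge2).
$$
Then $w$ is an $\{\cF_t\}$-Wiener process, and it generates $\cF_t$ for
$t\le1$. Put $k(r)=\min(r_-,1/2)$, so that $k(r)>0$ exactly when $r<0$.
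Put also $q=P(|w^1_1|<2)<1$.

The following is a local form of the fact that Tanaka's equation has no
strong solution.

\begin{lemma}\label{tanaka}
Let $\nu_t$ be progressively measurable with values $\pm1$, and let
$X_t=X_0+\int_0^t\nu_r\,dw^1_r$ with constant $X_0$. Fix $s\in[0,1)$ and
put
$$
K_t=\int_s^tk(\nu_rX_r)\,dr,\qquad\theta=\inf\{t\ge s:X_t=0\}.
$$
Then, with probability one, $K_t>0$ whenever $\theta<t\le1$.
\end{lemma}

\begin{proof}
Since $K$ is nondecreasing, it suffices to show for fixed $t\in(s,1]$
that the event $C=\{\theta<t,\ K_t=0\}$ is null. Define a Wiener process
$\hat w$ by
$$
\hat w^1_r=w^1_{r\wedge s}+\int_s^{r\vee s}\sign X_l\,dX_l,\qquad
\hat w^i=w^i\quad(i\ge2).
$$
On $C$ we have $\nu=\sign X$ a.e.\ on $[s,t]$, so $\hat w=w$ on $[0,t]$.

There is a Borel function $F$ of paths on $[0,t]$ such that
$1_C\sign X_t=F(w)$ (a.s.). The variables $F(\hat w)$ and $F(w)$ have the
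same law and coincide on $\{F(w)\ne0\}$. Hence they coincide a.s., and
$$
P(C)=E\,F(\hat w)1_{\theta<t}\sign X_t.
$$

Now change the sign of $X$ after $\theta$. Since $(X-X_0,w^2,\dots,w^d)$
is an $\{\cF_t\}$-Wiener process, this does not change its joint law with
$w_{\cdot\wedge s}$. It does not change $\hat w$ or $\theta$ either, but
it reverses $\sign X_t$ on $\{\theta<t\}$. So the last expectation is
zero.
\end{proof}

\begin{proof}[Proof of Theorem \ref{counter} {\rm(i)}]
Let $d=2$, $A=\{-1,1\}$, and
$$
dx^1_t=\alpha_t\,dw^1_t,\qquad
dx^2_t=x^2_t\,dw^2_t+k(\alpha_tx^1_t)\,dt.
$$
In the unit disc the function $\Psi=2(1-|x|^2)$ satisfies
$$
L^\alpha\Psi\le-2(1+|x_2|^2-|x_2|)\le-1.
$$
We consider two choices of $D$ and $g$. In the first, $D$ is the unit disc
and $g$ is the indicator of the point $z=(-1,0)$. In the second, we remove
from the unit disc the closed disc of radius $1/8$ that touches the axis
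$\{x_2=0\}$ from below at $z=(-1/2,0)$. We then put $g=1$ on the small
circle and $g=0$ on the large one.

If $x^2_0\ge0$, then $x^2_t\ge0$. Moreover, $x^2_t>0$ exactly when
$x^2_0>0$ or $\int_0^tk(\alpha_rx^1_r)\,dr>0$. In particular $v=0$ on
$\{x_2>0\}$. Let $S=[0,1)\times\{0\}$ and $m=\sup_Sv$.

Start at $(1/2,0)$, and take $\alpha_t=1$ for $t<1$ and
$\alpha_t=\sign\xi_t$ afterwards. Then $x^1=\xi$. With positive
probability $\xi$ stays in $(0,1)$ until time $1$ and then reaches $z_1$
before $1$. On this event $x^2\equiv0$ and $x_\tau=z$. Hence $m>0$.

Now start anywhere in $S$ with any control, and let $\gamma=1\wedge\tau$.
By Lemma \ref{tanaka} with $s=0$, either $x^2_\gamma>0$, or
$x^2_\gamma=0$ and $x^1_\gamma\ge0$. Thus $v(x_\gamma)\le m1_{\tau>1}$.
Also $P(\tau>1)\le q$, because $x^1$ is a Wiener process up to $\tau$. So
\eqref{dpp} would imply $m\le qm$, which is false.
\end{proof}

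This argument and the next one do not use measurability of the value
function: the formula fails even if it is read with outer expectations.

\begin{proof}[Proof of Theorem \ref{counter} {\rm(ii)}]
Let $d=4$. Let $A$ be the set of $4\times4$ matrices $\alpha$ with first
row $(\pm1,0,0,0)$ such that the eigenvalues of $\alpha\alpha^*$ lie in
$[1/6,6]$. Let $B$ be the closed unit ball of $\{0\}\times\bR^3$. Put
$$
\sigma^{\alpha\beta}=\alpha,\qquad
b^{\alpha\beta}(x)=\beta\,k(\alpha_{11}x_1),\qquad g(x)=(1-|x|)_+.
$$
We continue trajectories beyond $\tau$ by the same equation. Their first
coordinate is a Wiener process that does not depend on $\beta_\cdot$. Put
$m=\sup_D\hat v\le1$.

\emph{Step 1: $m>0$.} For $y\ne0$ let $\hat\sigma(y)$ be the lower
triangular Cholesky factor of
$$
\frac{|y|^2\,\mathrm{Id}+5yy^*}{|y|^2+5y_1^2}.
$$
It is smooth in $y\ne0$, belongs to $A$, and has first row $(1,0,0,0)$.
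The generator of $dy_t=\hat\sigma(y_t)\,d\bar w_t$ annihilates
$|y|^{1/2}$; operators of this kind go back to \cite{GS}. So from
$y\in D$ this diffusion reaches the origin before the unit sphere with
probability $1-|y|^{1/2}$.

Take $x=(1/2,0,0,0)$ and any $\bbeta\in\bB$. Start $y_t$ at time $1$ from
the position produced by the constant control $\mathrm{Id}$ and its image
under $\bbeta$. Then $y^1_t=\xi_t$. From time $1$ until $y_t$ leaves $D$
put
$$
\alpha_t=\hat\sigma(y_t)\,\mathrm{diag}(\sign\xi_t,1,1,1),
$$
and put $\alpha_t=\mathrm{Id}$ at all other times. Since $\bbeta\in\bB$,
the position at time $1$ is unchanged. Afterwards, until $y_t$ leaves
$D$, we have $\alpha_t\,dw_t=\hat\sigma(y_t)\,d\bar w_t$, and the drift
vanishes along $y_t$ whatever $\beta_t$ is. By uniqueness $x_t=y_t$ there.

By Girsanov's theorem, the probability that $|x_t-x|<1/4$ for all $t\le1$
has a positive lower bound independent of $\bbeta$. Hence $\hat v(x)>0$.

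\emph{Step 2: answering a known control.} Fix $x\in D$,
$\alpha_\cdot\in\frA$, $s\in[0,1)$, and a nonrandom Borel function
$\beta:[0,s)\to B$. We claim that there is
$\mu=\mu(\alpha_\cdot,s,\beta)\in B$ such that, if $\beta$ is continued by
the constant $\mu$, then
\begin{equation}\label{miss}
P(x_t=0\text{ for some }t\in(s,1])=0.
\end{equation}
Use the notation of Lemma \ref{tanaka} with $X=x^1$. After time $s$ the
origin can be visited only at times $t\ge\theta$.

First, $P(\theta>s,\ x_\theta=0)=0$ for every $\mu$. Indeed, from any
point of a sphere $|x|=r\le1$ the process reaches the hyperplane
$\{x_1=0\}$ before the sphere $|x|=r/2$ with conditional probability at
least a constant $p>0$. To see this, join the point to the other side of
the hyperplane by a chain of boundedly many balls of radius $r/100$
centered on the sphere. Then use that $L^{\alpha\beta}|x-z|^{-N}\ge0$ for
$0<|x-z|\le1$ if $N$ is large. Applying this bound for $r=2^{-j}$ and all
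large $j$ proves the assertion.

Next, for $\theta<t\le1$ we have $K_t>0$ by Lemma \ref{tanaka}. Write
$x_t=\tilde x_t+\mu K_t$, where $\tilde x$ and $K$ do not depend on $\mu$.
If $x_t=0$, then $\mu$ lies on the projection to $\{0\}\times\bR^3$ of the
curve $-\tilde x_t/K_t$. On $\{t:K_t>0\}$ this curve is a.s.\ locally
H\"older continuous of order $2/5$. So its range has Hausdorff dimension
at most $5/2$, and the projection is null in $\bR^3$. By Fubini's theorem,
\eqref{miss} holds for almost every $\mu\in B$.

\emph{Step 3: a strategy in $\bB$.} Keep $x\in D$ fixed. Following
\cite{HT}, well-order $\frA$, and let $\langle\alpha_\cdot\rangle_t$ be
the least control that agrees with $\alpha_\cdot$ before the constant
time $t$. The map $t\mapsto\langle\alpha_\cdot\rangle_t$ is nondecreasing.
Its level sets are therefore intervals or points, and they are well
ordered from left to right. In particular there are countably many of
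them.

Define a nonrandom control $\beta=\bbeta(\alpha_\cdot)$ by transfinite
recursion over the level sets. On a level set $J$ with left endpoint $s$
and value $\alpha^J_\cdot$, put
$$
\beta_t=\mu(\alpha^J_\cdot,s,\beta|_{[0,s)})\ \text{ if }s<1,\qquad
\beta_t=0\ \text{ if }s\ge1.
$$
The value $\beta_t$ is determined by $\langle\alpha_\cdot\rangle_r$ for
$r\le t$. Hence $\bbeta\in\bB$.

For $t\in J$ the controls $\alpha_\cdot$ and $\alpha^J_\cdot$ agree before
$t$. So by \eqref{miss} the origin is a.s.\ not visited during
$J\cap(s,1]$. The remaining times in $(0,1]$ form a nonrandom countable
set, and at each of them $x^1_t\ne0$ (a.s.). Thus, against every
$\alpha_\cdot$, the strategy $\bbeta$ keeps the process away from the
origin up to time $1$.

For this strategy $\hat v(x_{1\wedge\tau})\le m1_{\tau>1}$, and
$P(\tau>1)\le q$. So \eqref{dpp} with $\hat v$ and $\bB$ would give
$\hat v\le qm$ throughout $D$. This contradicts Step 1.
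\end{proof}

\end{document}
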